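# How Much Must an Evil RA Know? Rerandomization, Private Information, and Robustness

Claude

*Autonomous unpublished manuscript*

## A. Rerandomization by an Informed Assistant

In this paper, we determine how much harm a research assistant (RA) can do by choosing among $K$ random treatment assignments, as a function of how much he privately knows about the $N$ participants. Banerjee et al. (2020) show that the empirical success rule loses at most $2\sqrt{\ln K/N}$, however the choice is made. Their online appendix simulates an "evil RA" who picks the worst draw, and discounts the scenario because he would need to know how outcomes are generated. Real assistants know something, but not everything.

We obtain an exact first-order formula for the worst-case mean squared error at every level of knowledge. Against a suitably adjusted estimator, an RA holding $I$ nats of private information is harmless if and only if $I\ln K=o(N)$. He does full damage once he holds one bit per participant.

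*Experiments.*—A state $p=(p_i^0,p_i^1)_{i\le N}\in[0,1]^{2N}$ lists each participant's probability of success under control and treatment. We code assignments and outcomes as signs, with $z_i=1$ for treatment and $y_i=1$ for success. Given $(p,z)$, outcomes are independent and

$$\mathbb E[y_i\mid p,z]=c_i+z_id_i,\qquad c_i\equiv p_i^1+p_i^0-1,\qquad d_i\equiv p_i^1-p_i^0 .$$

The average treatment effect is $\Delta\equiv\frac1N\sum_i d_i$.

Candidates $z^1,\dots,z^K$ are drawn independently and uniformly from $\{-1,1\}^N$.[1] A *selection rule* picks one of them, possibly at random. The decision-maker sees only the selected assignment $z$ and the outcomes $y$. She reports an estimate $\hat\Delta(z,y)$, or adopts the treatment with probability $\alpha(z,y)$.

[1] Banerjee et al. treat exactly $N/2$ participants. We use fair coins, the minimax design when $K=1$ (Hull, 2026; Sudijono, Dobriban and Tchetgen Tchetgen, 2026), and do not treat fixed group sizes.

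*Private information.*—We measure knowledge in two ways. The first needs no prior. The RA may know $p$, but can act on it only by choosing, before the draws, one rule $\sigma$ from a menu $\mathcal S$ of at most $e^I$ selection rules. The decision-maker knows the menu but not his choice. Her worst-case risk is

$$V\equiv\sup_{|\mathcal S|\le e^I}\ \inf_{\hat\Delta}\ \sup_{p,\ \sigma\in\mathcal S}\ \mathbb E\big[(\hat\Delta-\Delta)^2\big].$$

In the second, $p$ is drawn from a finitely supported prior $h$ that the decision-maker knows. Before the draws, the RA observes a finite-valued signal $s$ about $p$, with mutual information $\mathsf{MI}(s;p)\le I$. He then applies any selection rule $\sigma_s$. Both the signal structure and the rules may be tailored to the estimator:

$$V^*\equiv\sup_h\ \inf_{\hat\Delta}\ \sup_{s,\ (\sigma_s)}\ \mathbb E\big[(\hat\Delta-\Delta)^2\big].$$

Define $L$ and $L^*$ in the same way for policy rules $\alpha$, replacing squared error by the loss from first-best, $\max\{\Delta,0\}-\alpha\Delta$.

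Estimators may be confined to $[-1,1]$, and both losses are convex and continuous in the decision. By the minimax theorem, the value of a menu is therefore the supremum of Bayes risks over finitely supported priors on $(p,\sigma)$. Under such a prior, $\sigma$ is a signal of entropy at most $I$. Hence

$$V\le V^*\qquad\text{and}\qquad L\le L^*. \tag{1}$$

Throughout, $N\to\infty$ and $I\ge0$ may depend on $N$ arbitrarily. We assume that $\ln K=o(N^\epsilon)$ for every $\epsilon>0$. This covers fixed $K$ and any polynomial number of draws.

## B. The Cost of Private Information

Let $\chi_K\equiv\mathbb E\max_{k\le K}G_k^2$, where the $G_k$ are independent standard normals. Thus $\chi_1=1$, $\chi_2=1+2/\pi$, and $\chi_K\sim2\ln K$. For $r\in[0,1]$, the mutual information between two fair signs with squared correlation $r$ is

$$\psi(r)\equiv\tfrac{1+\sqrt r}{2}\ln(1+\sqrt r)+\tfrac{1-\sqrt r}{2}\ln(1-\sqrt r)=\sum_{j\ge1}\frac{r^j}{2j(2j-1)} .$$

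Let $\rho$ be the inverse of $\psi$, with $\rho(x)=1$ for $x\ge\ln2$. As $\psi$ is convex with $\psi'(0)=1/2$, the function $\rho$ is 2-Lipschitz and $\rho(x)\sim2x$ near zero. Set

$$v\equiv1+\rho(I/N)\,(\chi_K-1).$$

PROPOSITION 1: *Both $NV$ and $NV^*$ equal $v+o(1)$. In particular, for $K\ge2$, they converge to their value under honest randomization, which is 1, if and only if $I\ln K=o(N)$.*

The value $v$ is attained by an RA who sees an independent noisy copy of each participant's baseline outcome, and picks the draw that is least balanced on this covariate. The proposition says that no other use of the same amount of information is worse. This includes signals about nonlinear features of the whole sample, and selection rules designed to exploit the estimator.

*An optimal estimator.*—Given $h$, clip the coordinates of $p$ to $[N^{-3},1-N^{-3}]$. Let $f_i$ be the resulting Bayesian forecast of $y_i$ from the earlier records $(z_j,y_j)_{j<i}$, computed as if randomization had been honest. The upper bound on $V^*$ is attained by

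$$\hat\Delta_h\equiv\frac1N\sum_{i=1}^N z_i\,(y_i-f_i). \tag{2}$$

This estimator does not depend on $K$, on $I$, or on the RA's behavior. The adjustment is needed. If $f_i$ is replaced by zero and $p_i^0=p_i^1\in\{0,1\}$, the single rule that maximizes $|\sum_i z_ic_i|$ produces risk $(\chi_K+o(1))/N$.

*Policy choice.*—The same quantity governs losses from first-best.

PROPOSITION 2: *Losses $L$ and $L^*$ are of exact order $\sqrt{v/N}$, and are at most $(\frac12+o(1))\sqrt{v/N}$. If $v\to\infty$, both are asymptotic to $\frac12\sqrt{v/N}$. In particular, if $I/N\to0$ and $I\ln K/N\to\infty$, then*

$$L\sim L^*\sim\frac{\sqrt{I\ln K}}{N}.$$

As $K$ grows, the rate $\sqrt{\ln K/N}$ of Banerjee et al. is thus unavoidable only against an RA whose private information is at least proportional to the sample size.

*Earlier work.*—For $K=1$, Hull (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026) characterize the minimax risk exactly. Our lower bound adds an informed RA to the prior and the sufficiency argument of the latter paper. For a known Mahalanobis criterion, Li, Ding and Rubin (2018) and Wang and Li (2023) split the error of the difference in means into a Gaussian part and a selected part with weight $R^2$. Our formula has the same shape, with $\rho(I/N)$ in place of $R^2$, but is a minimax value over all estimators, signals, and selection rules.

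Di Tillio, Ottaviani and Sørensen (2017, 2021) study selection by an informed researcher whose motive and information structure are given. Russo and Zou (2020) bound selection bias by the information that the selected index carries about the data. Here that quantity can be of order $\ln K$ even when $I=0$. Sequential adjustments like (2) are standard in adaptive experiments (Hadad et al., 2021). Kim et al. (2022) show that under independent sampling, one outcome predictor can protect against a whole class of selection mechanisms. We know of no earlier result giving the cost of rerandomization as a function of private information.

## C. Proofs

Error terms below do not depend on the prior, the signal, or the selection rules. We repeatedly use that $\chi_K$ grows more slowly than any power of $N$. Let $m\equiv N^{2/3}$.

Lemmas 1 and 2 concern the *honest experiment*, in which $p\sim h$ has coordinates in $[N^{-3},1-N^{-3}]$, and $z$ is uniform and independent of $p$ and of any signal. Write $o_i\equiv(z_i,y_i)$, so that $f_i=\mathbb E[y_i\mid o_{<i}]$. With $\varepsilon_i\equiv y_i-c_i-z_id_i$, the normalized error is

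$$M\equiv\sqrt N(\hat\Delta_h-\Delta)=\frac1{\sqrt N}\sum_i z_i(c_i-f_i+\varepsilon_i). \tag{3}$$

The summands equal $z_i(y_i-f_i)-d_i$. Given $p$, they are martingale differences bounded by 3, with second moments at most those of $y_i-f_i$. Therefore

$$\mathbb E[M^2\mid p]\le4\qquad\text{and}\qquad\mathbb E[M^2]\le1. \tag{4}$$

Let $\mu_p(z)\equiv\mathbb E[M\mid p,z]$. We view $\mu_p$ as a vector in $L^2$ of the uniform distribution on assignments. By (4), $\|\mu_p\|\le2$.

LEMMA 1: *Every finite-valued signal $t$ about $p$ satisfies $\mathbb E\big\|\mathbb E[\mu_p\mid t]\big\|^2\le\rho(\mathsf{MI}(t;p)/N)$.*

**Proof of Lemma 1:** Let $\phi_i\equiv\mathbb E[y_i\mid t,o_{<i}]=\mathbb E[c_i\mid t,o_{<i}]$, so that $f_i=\mathbb E[\phi_i\mid o_{<i}]$. A sign with mean $x$ has entropy $\ln2-\psi(x^2)$. Since $\psi$ is convex and vanishes at zero, it is superadditive. Together with Jensen's inequality given $o_{<i}$, this yields

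$$\mathsf{MI}(t;y_i\mid o_{<i})=\mathbb E\big[\psi(\phi_i^2)-\psi(f_i^2)\big]\ge\mathbb E\,\psi\big(\mathsf{var}(\phi_i\mid o_{<i})\big).$$

The left-hand sides sum to at most $\mathsf{MI}(t;o)\le\mathsf{MI}(t;p)$. By Jensen's inequality again,

$$\frac1N\sum_i\mathbb E(\phi_i-f_i)^2\le\rho(\mathsf{MI}(t;p)/N).$$

As $z_{\ge i}$ is independent of $(t,p,o_{<i})$, equation (3) gives

$$\mathbb E[M\mid t,z]=\frac1{\sqrt N}\sum_i z_i\,\mathbb E[\phi_i-f_i\mid t,z_{<i}].$$

The terms are orthogonal, and conditioning reduces second moments. The claim follows. ■

Call a data set $o$ *stable* if $\sum_i(f_i(o)-f_i(o'))^2\le N^{3/4}$ for every $o'$ that differs from $o$ in at most $m$ records. The next lemma shows that Bayesian forecasts are stable whatever the prior.

LEMMA 2: *For large $N$, the data are stable with probability at least $1-e^{-m}$.*

**Proof of Lemma 2:** Let $Q$ be the law of $o$. Fix a pattern $\xi$ of sign changes affecting at most $m$ records, and define the probability measure $Q_\xi(o)\equiv Q(\xi o)$. Clipping ensures that $Q_\xi\ge N^{-3m}Q$. Let

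$$A_i\equiv\sum_{o_i}\sqrt{Q(o_i\mid o_{<i})\,Q_\xi(o_i\mid o_{<i})}\le1.$$

Successive conditioning gives $\mathbb E_Q\big[\sqrt{Q_\xi/Q}\,\prod_iA_i^{-1}\big]=1$.

If $\xi$ leaves record $i$ unchanged, the two conditional laws give $y_i$ the means $f_i(o)$ and $f_i(\xi o)$. Their total variation distance $\tau$ is at least half the gap between these means. Hence

$$A_i\le\sqrt{1-\tau^2}\le\exp\big(-(f_i(o)-f_i(\xi o))^2/8\big).$$

The changed records contribute at most $4m$ to the sum of squared gaps, so

$$\mathbb E_Q\exp\Big(\tfrac18\sum_i(f_i(o)-f_i(\xi o))^2\Big)\le N^{3m/2}e^{m/2}.$$

There are at most $(4N)^m$ patterns. Markov's inequality and a union bound show that stability fails with probability at most $\exp(O(m\ln N)-N^{3/4}/8)$. ■

We also need a Gaussian comparison. Its proof is Lindeberg's method applied to a smoothed maximum, in the spirit of Chernozhukov, Chetverikov and Kato (2013) and Belloni and Oliveira (2018). For $n\le N$ and $x=(x_1,\dots,x_K)\in(\mathbb R^n)^K$, let $F(x)\equiv\max_k\|x_k\|^2/n$.

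LEMMA 3: *Let $X=\sum_{i\le N}\eta_i$ be a sum of martingale differences in $(\mathbb R^n)^K$ with $\|\eta_i\|_\infty\le3/\sqrt N$. Let $C_i\equiv\sum_{j\le i}\mathbb E[\eta_j\eta_j^\top\mid\mathcal F_{j-1}]$. Let $W\sim\mathcal N(0,\Omega)$, where $\Omega$ has diagonal entries at most 5. Then*

$$\mathbb EF(X)\le\mathbb EF(W)+9N\operatorname{Prob}(C_N\not\preceq\Omega)+o(1).$$

*If $C_N=\Omega$ surely, then $\mathbb EF(X)=\mathbb EF(W)+o(1)$.*

**Proof of Lemma 3:** Set all increments to zero from the first $i$ at which $C_i\not\preceq\Omega$. This rule is predictable. Since $0\le F(X)\le9N$, it changes $\mathbb EF(X)$ by at most the second term of the bound. We may thus assume $C_N\preceq\Omega$.

Let $q_k(x)\equiv\|x_k\|^2/n$, $\beta\equiv N^{1/10}$, and $F_\beta\equiv\beta^{-1}\ln\sum_ke^{\beta q_k}$. This function is convex and within $\ln K/\beta=o(1)$ of $F$. Its third derivative in a direction $e$ is

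$$3\beta\,\mathsf{cov}(q_k',q_k'')+\beta^2\,\mathbb E(q_k'-\mathbb Eq_k')^3=O\big(\beta^2(1+\|x\|_\infty)^3\|e\|_\infty^3\big),$$

where moments are taken over $k$ with weights proportional to $e^{\beta q_k}$.

Let $G,G'$ be independent standard Gaussian vectors, and put $Z_i\equiv\sum_{j\le i}\eta_j+(\Omega-C_i)^{1/2}G$ and $R_i\equiv Z_i-\eta_i$. Then $Z_{i-1}$ has the law of $R_i+\eta_i'$, where $\eta_i'\equiv(C_i-C_{i-1})^{1/2}G'$. Given $\mathcal F_{i-1}$, both $\eta_i$ and $\eta_i'$ are independent of $R_i$, and their first two moments agree. The coordinates of $R_i$, $\sqrt N\eta_i$, and $\sqrt N\eta_i'$ are sub-Gaussian with absolute constants. Taylor's theorem therefore gives

$$|\mathbb EF_\beta(Z_i)-\mathbb EF_\beta(Z_{i-1})|=O\big(\beta^2N^{-3/2}\ln^3(2nK)\big).$$

These errors sum to $o(1)$. Finally, $Z_0$ has the law of $W$, and $\mathbb EF_\beta(Z_N)\ge\mathbb EF_\beta(X)$ by convexity, with equality if $C_N=\Omega$. ■

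The last lemma turns a signal into a menu. It is a version of the soft-covering argument of Wyner (1975); see Cuff (2013). Suppose $I>m$ and let $g\equiv\sqrt{\rho((I-m)/N)}$, so that $g^2=\rho(I/N)+O(N^{-1/3})$. Given $u\in\{-1,1\}^N$, draw independent signs $w_i$ with means $gu_i$. Independently, select $z$ using a rule $\sigma_u$.

LEMMA 4: *For any rules $(\sigma_u)$, there is a list of $J=\lfloor e^I\rfloor$ vectors such that drawing $u$ uniformly from the list, rather than from $\{-1,1\}^N$, changes the law of $(w,z)$ by $O(N^{-1/3})$ in total variation.*

**Proof of Lemma 4:** Let $\Lambda\equiv\prod_i(1+gu_iw_i)$. No assignment is selected with probability above $K2^{-N}$. Given $u$, each pair $(w,z)$ thus has probability at most $4^{-N}K\Lambda$.

Let $P_u$ be the law of $(w,z)$ given $u$, restricted to $\{\Lambda\le e^{I-m/2}\}$. Since $\ln\Lambda$ has mean $N\psi(g^2)\le I-m$ and variance $O(N)$, the restriction removes mass $O(N/m^2)=O(N^{-1/3})$.

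Let $\bar P$ be the average of $P_u$ over all $u$. For independent uniform $u^1,\dots,u^J$, bounding each variance and applying Cauchy–Schwarz gives

$$\mathbb E\sum_{w,z}\Big|\frac1J\sum_jP_{u^j}-\bar P\Big|\le\sum_{w,z}\sqrt{\frac{4^{-N}Ke^{I-m/2}\bar P(w,z)}{J}}\le\sqrt{2Ke^{-m/2}}.$$

Some list does at least as well as this average. ■

**Proof of Proposition 1:** Steps 1 to 3 show that $NV^*\le v+o(1)$, and Step 4 shows that $NV\ge v-o(1)$. By (1), this proves the formula. The last assertion follows because $v-1$ is of order $\min\{I/N,1\}\ln K$.

*Step 1: replicas.* Fix a prior, a signal $s$, and selection rules. Clipping $p$ moves $\Delta$ by at most $2N^{-3}$ and the law of the outcomes by at most $N^{-2}$ in total variation. It does not increase $\mathsf{MI}(s;p)$. As $|\hat\Delta_h|\le2$, we may assume that $p$ is already clipped.

Let $\ell(s,z)\equiv\mathbb E[M^2\mid s,z]$ in the honest experiment. Given $s$, the selected assignment is independent of $p$. Hence $N$ times the risk is at most $\mathbb E\max_k\ell(s,z^k)$.

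Let $n\equiv\lceil N^{1/10}\rceil$, and draw replicas $p^{(1)},\dots,p^{(n)}$ independently from the posterior given $s$. Run every candidate $z^k$ in every state $p^{(a)}$, with independent outcome noise. Let $X_{k,a}$ be the resulting value of $M$. Given $(s,z^1,\dots,z^K)$, the mean of $\|X_k\|^2/n$ is $\ell(s,z^k)$. By Jensen's inequality,

$$N\,\mathbb E(\hat\Delta_h-\Delta)^2\le\mathbb EF(X). \tag{5}$$

*Step 2: reduction to a Gaussian problem.* Given $s$ and the replicas, $X_1,\dots,X_K$ are independent copies of one vector martingale. By (3), its predictable covariation $C$ has entries

$$C_{aa'}=\frac1N\sum_i(c_i^a-f_i^a)(c_i^{a'}-f_i^{a'})+\frac{\mathbf 1_{a=a'}}N\sum_i\big(1-(c_i^a)^2-(d_i^a)^2\big),$$

where superscripts index replicas. Let $\Gamma$ be the conditional mean of $C$, which is the conditional covariance matrix of $X_1$. We show that $C$ is close to $\Gamma$.

Given the replicas, the vectors $(z_i,y_i^1,\dots,y_i^n)$ are independent across $i$. If the data of replicas $a$ and $a'$ are stable, changing at most $m$ of these vectors moves $C_{aa'}$ by at most $4N^{-1/8}$.

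For any event $A$ in a product of $N$ probability spaces, Hamming distance satisfies

$$\operatorname{Prob}(A)\operatorname{Prob}(\operatorname{dist}(\cdot,A)\ge m)\le e^{-m^2/(2N)}$$

(McDiarmid, 1998). Apply this to the events that $C_{aa'}$ is at least, and at most, its conditional median. The data of each replica have marginal law $Q$, so Lemma 2 applies. Thus $C_{aa'}$ is within $4N^{-1/8}$ of its conditional median, except with a conditional probability $\gamma$ satisfying $\mathbb E\gamma\le2e^{-m}+4e^{-N^{1/3}/2}$.

As $|C_{aa'}|\le4$, the conditional mean and median differ by at most $4N^{-1/8}+8\gamma$. Markov's inequality for $\gamma$ and a union bound over entries now show that, for large $N$,

$$C\preceq\Gamma+\delta\,\mathrm{Id},\qquad\delta\equiv9nN^{-1/8}=o(1),$$

with probability at least $1-e^{-N^{1/4}}$.

Apply Lemma 3 conditionally, taking $\Omega$ block diagonal with $K$ blocks $\Gamma+\delta\,\mathrm{Id}$. Since $NKe^{-N^{1/4}}\to0$,

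$$\mathbb EF(X)\le\mathbb E\max_k\sum_j\lambda_jG_{jk}^2+o(1).$$

Here $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $(\Gamma+\delta\,\mathrm{Id})/n$, and the $G_{jk}$ are independent standard normals. By (4), $\sum_j\lambda_j\le5$ and $\mathbb E\sum_j\lambda_j\le1+\delta$.

Let $D\equiv\lceil N^{1/40}\rceil$. For $j>D$ we have $\lambda_j\le5/D$, so $\sum_{j>D}\lambda_j^2\le25/D$. For $0\le x\le1/4$, a standard normal satisfies $\ln\mathbb Ee^{x(G^2-1)}\le2x^2$. The exponential moment bound for a maximum, with parameter $\sqrt D$, then gives

$$\mathbb E\max_k\sum_{j>D}\lambda_j(G_{jk}^2-1)\le\frac{\ln K+50}{\sqrt D}=o(1).$$

Maximizing each of the first $D$ terms separately, we obtain

$$\mathbb EF(X)\le1+(\chi_K-1)\,\mathbb E\sum_{j\le D}\lambda_j+o(1). \tag{6}$$

*Step 3: large eigenvalues require information.* Outcome noise is independent across replicas. Therefore $\Gamma$ is the Gram matrix of $\mu_{p^{(1)}},\dots,\mu_{p^{(n)}}$, plus a diagonal matrix with entries in $[0,4]$. The Gram matrix divided by $n$ has the same nonzero eigenvalues as $\frac1n\sum_a\mu_{p^{(a)}}\otimes\mu_{p^{(a)}}$. The expected Hilbert–Schmidt distance from this average to its conditional mean $\Sigma_s\equiv\mathbb E[\mu_p\otimes\mu_p\mid s]$ is at most $4/\sqrt n$.

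Let $\Pi_s$ project onto the top $D$ eigenvectors of $\Sigma_s$. By Weyl's inequality,

$$\mathbb E\sum_{j\le D}\lambda_j\le\mathbb E\|\Pi_s\mu_p\|^2+D\Big(\frac4{\sqrt n}+\frac5n\Big).$$

We bound the first term by revealing slightly more about $p$, as in the pinning argument of Montanari (2008). Given $s$, the vector $\Pi_s\mu_p$ lies in a $D$-dimensional ball of radius 2. This ball has an $N^{-1/2}$-net with at most $(5\sqrt N)^D$ points. Let $t$ consist of $s$ and the nearest net point. Then $\mathsf{MI}(t;p)\le I+D\ln(5\sqrt N)$, and $t$ determines $\Pi_s\mu_p$ to within $N^{-1/2}$. By Lemma 1 and the Lipschitz property of $\rho$,

$$\mathbb E\|\Pi_s\mu_p\|^2\le\mathbb E\big\|\Pi_s\mathbb E[\mu_p\mid t]\big\|^2+\frac1N\le\rho(I/N)+\frac{2D\ln(5\sqrt N)+1}{N}.$$

Hence $\mathbb E\sum_{j\le D}\lambda_j\le\rho(I/N)+O(N^{-1/40})$. With (5) and (6), this proves the upper bound.

*Step 4: a matching RA.* Suppose first that $I>m$. Draw $u$ uniformly and $w$ as in Lemma 4. Let $\sigma_u$ pick the first candidate that maximizes $|\sum_iu_iz_i^k|$.

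Independently, draw a uniform set $B$ of $b\equiv\lceil N^{3/5}\rceil$ participants. Define the state by

$$(c_i,d_i)=(w_i,0)\ \text{ for } i\notin B,\qquad(c_i,d_i)=(0,\pm1)\ \text{ for } i\in B. \tag{7}$$

The number of plus signs is uniform on $\{0,\dots,b\}$, and their positions in $B$ are uniform. Outcomes are deterministic given $(p,z)$. The variable $x_i\equiv z_iy_i$ equals $z_iw_i$ outside $B$ and $d_i$ on $B$.

The products $(u_iz_i^k)_{i,k}$ and $(u_iw_i)_i$ are jointly independent of $u$. It follows that $z$ is uniform and independent of $(x,\Delta)$. Moreover, $x$ is exchangeable given $\Delta$. The posterior of $\Delta$ thus depends on the data only through

$$S\equiv\sum_ix_i=N\Delta+\Xi,\qquad\Xi\equiv\sum_{i\notin B}z_iw_i.$$

The noise $\Xi$ is symmetric and independent of $N\Delta$, which is uniform on $\{-b,-b+2,\dots,b\}$.

Lemma 3 with $n=1$ gives $\mathbb E(\sum_iu_iz_i)^2=N(\chi_K+o(1))$. By exchangeability, for $i\ne j$,

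$$\mathbb E[z_iw_iz_jw_j]=g^2\,\frac{\chi_K-1+o(1)}{N-1},\qquad\text{so that}\qquad\mathbb E\,\Xi^2=N(v+o(1)).$$

Let $T\equiv N^{11/20}$. Hoeffding's inequality and a union bound over candidates give $\operatorname{Prob}(|\Xi|>T)\le2Ke^{-T^2/(2N)}$.

At least $b-T-1$ integers $k$ have the parity of $N$ and satisfy $|k|\le b-T$. For each of them and each $|j|\le T$,

$$\operatorname{Prob}(S=k,\ \Xi=j)=\frac{\operatorname{Prob}(\Xi=j)}{b+1}.$$

Given $S=k$, estimating $N\Delta$ amounts to estimating $\Xi$. By symmetry, the best estimate of $\Xi$ on $\{|\Xi|\le T\}$ is zero. Every estimator therefore satisfies

$$N\,\mathbb E(\hat\Delta-\Delta)^2\ge\frac{b-T-1}{b+1}\cdot\frac{\mathbb E[\Xi^2\mathbf 1_{|\Xi|\le T}]}{N}=v-o(1). \tag{8}$$

Now draw $u$ from the list in Lemma 4, so that the rules $\sigma_u$ form a menu of size at most $e^I$. We may confine $\hat\Delta$ to $[-b/N,b/N]$, in which case $N(\hat\Delta-\Delta)^2=O(N^{1/5})$. The left-hand side of (8) then changes by $O(N^{1/5-1/3})=o(1)$. Thus $NV\ge v-o(1)$.

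If $I\le m$, then $v=1+o(1)$. Take $w$ uniform and use the single rule that picks $z^1$. The derivation of (8) applies with $\mathbb E\,\Xi^2=N-b$. ■

**Proof of Proposition 2:** For the upper bound, let $\theta\equiv\sqrt{v/N}$, and let $\alpha$ be $\frac12+\hat\Delta_h/(2\theta)$ clipped to $[0,1]$. When $\Delta\ge0$, the loss is

$$(1-\alpha)\Delta\le(1-\alpha)\hat\Delta_h+\theta(1-\alpha)^2+\frac{(\hat\Delta_h-\Delta)^2}{4\theta}.$$

The first two terms sum to $\theta\alpha(1-\alpha)\le\theta/4$ if $|\hat\Delta_h|\le\theta$, and to at most zero otherwise. The case $\Delta<0$ is symmetric. The risk bound for $\hat\Delta_h$ now gives $L^*\le(\frac12+o(1))\theta$.

For a first lower bound, consider the rule that picks $z^1$ and the two states with $c_i=0$ and $d_i=\pm N^{-1/2}$ for all $i$. The Bayes action follows the sign of $\sum_iz_iy_i$. By the central limit theorem, it errs with probability tending to $\Phi(-1)$. Hence $\liminf\sqrt NL>0$.

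Suppose now that $v\to\infty$. Then $K\to\infty$, eventually $I>m$, and $v\sim2g^2\ln K$. Fix $\epsilon\in(0,1/2)$, and let $\kappa>0$ solve $N\psi(\kappa^2)=(1-2\epsilon)\ln K$. Given $u$, consider the target law for $z$ with density $\Lambda_u(z)\equiv\prod_i(1+\kappa u_iz_i)$ relative to the uniform law.

Let $\sigma_u$ accept each candidate with probability $\min\{1,\Lambda_u(z^k)/K^{1-\epsilon}\}$ and pick the first one accepted, or $z^1$ if there is none. Under the target law, $\ln\Lambda_u$ has mean $(1-2\epsilon)\ln K$ and variance $O(\ln K)$. So $\Lambda_u\le K^{1-\epsilon}$ with probability $1-o(1)$. Each candidate is thus accepted with probability $(1-o(1))K^{\epsilon-1}$, and the law of the selected assignment is within $o(1)$ of the target in total variation.

Draw $u$ uniformly and $w$ as before. Use state (7), but put each participant in $B$ independently with probability $q\equiv g\kappa/(1+g\kappa)$, and set $d_i=-1$ on $B$. Under the target law, the $x_i$ are independent of each other and of $z$, with mean $(1-q)g\kappa-q=0$. The data are therefore uniformly distributed.

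With probability one half, replace $p$ by $1-p$. This reverses the signs of $y$ and $\Delta$ and leaves the law of the data unchanged. Every policy rule then picks the wrong sign with probability one half. Under the actual selection rules, and with $u$ drawn from the list in Lemma 4, this probability is $\frac12-o(1)$. Since $\mathbb E\big||\Delta|-q\big|\le\sqrt{q/N}=o(q)$,

$$L\ge\big(\tfrac12-o(1)\big)q\sim\tfrac12\sqrt{(1-2\epsilon)v/N}.$$

Letting $\epsilon\to0$ and using (1) gives $L\sim L^*\sim\frac12\sqrt{v/N}$.

Every subsequence has a further subsequence along which $v$ is bounded or tends to infinity. The two lower bounds thus establish the order in general. The final claim follows from $v\sim4I\ln K/N$. ■

## D. Practical Scope

### D.1. Magnitudes

With $K=100$ draws, $\chi_K\approx7.7$. Proposition 1 gives the following large-sample factors by which the RA can inflate the minimax mean squared error.

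| Private information per participant | $\rho$ | $v$ |
|---|---|---|
| 0.01 bit | 0.014 | 1.09 |
| 0.1 bit | 0.135 | 1.9 |
| 1 bit or more | 1 | 7.7 |

An RA who secretly chooses which of $k$ public covariates to balance or unbalance, using weights of fixed precision, has $I=O(k)$. His discretion is asymptotically free whenever $k=o(N/\ln K)$, with no assumption on how outcomes depend on covariates.

These are first-order statements, and the remainders in our proofs shrink slowly. We have also not identified the exact constant for policy losses when $v$ stays bounded.

### D.2. Computation

Computing the forecasts in (2) may take exponential time. Under a standard cryptographic assumption, no efficient estimator offers the same protection against every menu.

Fix $\epsilon\in(0,1)$. Call a sequence of maps from $\lfloor N^\epsilon\rfloor$-bit seeds to $\{-1,1\}^N$ *pseudorandom* if every family of polynomial-size circuits distinguishes its output from uniform with an advantage that vanishes faster than any power of $1/N$. Such maps exist if there are one-way functions secure against polynomial-size circuits (Håstad et al., 1999).

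PROPOSITION 3: *Suppose that pseudorandom maps exist and that $K$ is at most polynomial in $N$. There are menus with $I\le N^\epsilon$ against which every estimator computed by polynomial-size circuits has worst-case risk at least $(\chi_K-o(1))/N$. Unrestricted estimators achieve risk at most $(1+o(1))/N$ against the same menus.*

**Proof of Proposition 3:** Use the construction of Step 4 with $g=1$, so that $w=u$. For uniform $u$, the derivation of (8) gives risk at least $(\chi_K-o(1))/N$.

Let the menu consist of the rules $\sigma_u$ with $u$ in the range of the pseudorandom map. Given $u$, a randomized polynomial-size circuit can simulate the state, the draws, and the estimate clipped to $[-1,1]$, up to exponentially small sampling error. It can then output 1 with probability $(\hat\Delta-\Delta)^2/4$. Hence replacing a uniform $u$ by a pseudorandom one changes the risk by $o(1/N)$. The second claim follows from Proposition 1. ■

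## REFERENCES

**Banerjee, Abhijit V., Sylvain Chassang, Sergio Montero, and Erik Snowberg.** 2020. "A Theory of Experimenters: Robustness, Randomization, and Balance." *American Economic Review*, 110(4): 1206–1230, and Online Appendix.

**Belloni, Alexandre, and Roberto I. Oliveira.** 2018. "A High Dimensional Central Limit Theorem for Martingales, with Applications to Context Tree Models." arXiv:1809.02741.

**Chernozhukov, Victor, Denis Chetverikov, and Kengo Kato.** 2013. "Gaussian Approximations and Multiplier Bootstrap for Maxima of Sums of High-Dimensional Random Vectors." *The Annals of Statistics*, 41(6): 2786–2819.

**Cuff, Paul.** 2013. "Distributed Channel Synthesis." *IEEE Transactions on Information Theory*, 59(11): 7071–7096.

**Di Tillio, Alfredo, Marco Ottaviani, and Peter Norman Sørensen.** 2017. "Persuasion Bias in Science: Can Economics Help?" *Economic Journal*, 127(605): F266–F304.

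**Di Tillio, Alfredo, Marco Ottaviani, and Peter Norman Sørensen.** 2021. "Strategic Sample Selection." *Econometrica*, 89(2): 911–953.

**Hadad, Vitor, David A. Hirshberg, Ruohan Zhan, Stefan Wager, and Susan Athey.** 2021. "Confidence Intervals for Policy Evaluation in Adaptive Experiments." *Proceedings of the National Academy of Sciences*, 118(15).

**Håstad, Johan, Russell Impagliazzo, Leonid A. Levin, and Michael Luby.** 1999. "A Pseudorandom Generator from Any One-Way Function." *SIAM Journal on Computing*, 28(4): 1364–1396.

**Hull, Peter.** 2026. "Robust Experimental Design and Estimation with Bounded Potential Outcomes." arXiv:2608.09812.

**Kim, Michael P., Christoph Kern, Shafi Goldwasser, Frauke Kreuter, and Omer Reingold.** 2022. "Universal Adaptability: Target-Independent Inference That Competes with Propensity Scoring." *Proceedings of the National Academy of Sciences*, 119(4).

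**Li, Xinran, Peng Ding, and Donald B. Rubin.** 2018. "Asymptotic Theory of Rerandomization in Treatment–Control Experiments." *Proceedings of the National Academy of Sciences*, 115(37): 9157–9162.

**McDiarmid, Colin.** 1998. "Concentration." In *Probabilistic Methods for Algorithmic Discrete Mathematics*, 195–248. Berlin: Springer.

**Montanari, Andrea.** 2008. "Estimating Random Variables from Random Sparse Observations." *European Transactions on Telecommunications*, 19(4): 385–403.

**Russo, Daniel, and James Zou.** 2020. "How Much Does Your Data Exploration Overfit? Controlling Bias via Information Usage." *IEEE Transactions on Information Theory*, 66(1): 302–323.

**Sudijono, Timothy, Edgar Dobriban, and Eric Tchetgen Tchetgen.** 2026. "Sharp Minimax Theory for Randomized Experiments." arXiv:2608.13822.

**Wang, Yuhao, and Xinran Li.** 2023. "Asymptotic Theory of the Best-Choice Rerandomization using the Mahalanobis Distance." arXiv:2312.02513.

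**Wyner, Aaron D.** 1975. "The Common Information of Two Dependent Random Variables." *IEEE Transactions on Information Theory*, 21(2): 163–179.
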